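# Short regret proofs for randomized online learning with kernels, and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Kwok (2014) gave regret bounds for two budget algorithms, based on random updating and random discarding. Their main theorem claims $O(\sqrt T)$ expected regret for random discarding with $O(\sqrt T)$ support vectors. We show that it is false, so no proof at full strength exists: the algorithm's expected regret can be $\Omega(T/\log T)$. We give a short proof of a corrected theorem that is optimal up to a constant factor. Their theorem on random updating is proved in full from the same elementary inequality.

*Keywords:* Online learning; Kernel methods; Budget; Regret bounds; Counterexample

## 1. Introduction

An online kernel learner chooses a function $f_t$ in round $t$ and then pays a convex loss $\ell_t(f_t)$. The functions lie in a ball $\mathcal F=\{h\in\mathcal H:\|h\|\le U\}$ of a reproducing kernel Hilbert space $\mathcal H$. Performance after $T$ rounds is judged by the regret $R_T=\sum_{t=1}^T(\ell_t(f_t)-\ell_t(f))$ against a competitor $f\in\mathcal F$.

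Gradient descent has regret $O(\sqrt T)$ (Zinkevich, 2003), but it may store a new support vector (SV) in every round. He and Kwok (2014), referred to below as HK, studied two randomized ways to limit the number of SVs.

- *Online Learning with Random Updating* (OLRU) skips most updates. Their Theorem 2 gives it expected regret $O(T^{(1+\gamma)/2})$ with $O(T^{1-\gamma})$ SVs on average, for $0<\gamma<1$.
- *Online Learning with Random Discarding* (OLRD) keeps a hard budget $B$ by removing a random SV and scaling up the others. Their Theorem 3, the main result, claims expected regret $O(\sqrt T)$ with $B=O(\sqrt T)$.

Our aim was a simpler proof of the main result. That aim cannot be met, because the statement is false. We prove the following instead.

- HK's Theorem 2 holds with its stated constants (Theorem 1).
- Both parts of HK's Theorem 3 fail. With the hinge loss and a Gaussian kernel, OLRD can have expected regret $\Omega(T/\log T)$. Moreover, every learner in $\mathcal F$ with at most $B>U^2/4$ SVs can be forced to have regret $UT/(4\sqrt B)$ (Theorem 2).
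- Random discarding *without* scaling up matches the latter bound up to a constant factor, for both fixed and growing budgets (Theorem 3). With HK's budget, the optimal regret is therefore of order $T^{3/4}$.

Section 2 proves the inequality behind all the upper bounds. Section 3 treats the algorithms, Section 4 credits earlier work, and Section 5 concludes. The proofs use no results from other papers.

## 2. Basic inequality for online learning with kernels

The examples $(\mathbf x_t,y_t)$ and the competitor $f\in\mathcal F$ are fixed in advance. As in HK, the feature vector $\phi_t$ of $\mathbf x_t$ satisfies $\|\phi_t\|\le1$, and the subgradient $g_t\in\partial\ell_t(f_t)$ is a multiple of $\phi_t$. Bounds involving $G$ assume $\|g_t\|^2\le G$.

The learner starts at $f_1=0$ and holds $f_t=\sum_{i\in S_t}\alpha_i^t\phi_i$, where $S_t\subseteq\{1,\dots,t-1\}$ is the support set. Stepsizes $\eta_t>0$ are deterministic and nonincreasing. Budgets $B_t$ are deterministic, nondecreasing positive integers, rounded up where necessary. The projection $\Pi$ onto $\mathcal F$ multiplies its argument by a number in $(0,1]$.

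We write $\mathbf E_t$ for the expectation over the random choice of round $t$, given the past and $g_t$. Random quantities on the right-hand sides of HK's bounds are read in expectation. We use the elementary facts

$$R_T\le\sum_{t=1}^T\langle g_t,f_t-f\rangle,\qquad \sum_{t=1}^Tt^{a-1}\le \frac{T^a}{a}\quad(0<a\le1).\tag{1}$$

**Proposition 1.** *For arbitrary random directions $v_t$ with finite second moments, let*

$$W=\sum_{t=1}^T\mathbf E\Big[\langle v_t,f_t-f\rangle-\frac{\eta_t}2\|v_t\|^2\Big].$$

(i) *If $f_{t+1}=\frac{\eta_{t+1}}{\eta_t}\Pi(f_t-\eta_tv_t)$, then $W\le\|f\|^2/(2\eta_T)$.*

(ii) *If $f_{t+1}=\Pi(f_t-\eta_tv_t)$, then $W\le D/(2\eta_T)$, where $D=\max_{t\le T}\mathbf E\|f_t-f\|^2\le4U^2$.*

**Proof.** Put $u_t=\Pi(f_t-\eta_tv_t)$. Since $f\in\mathcal F$, we have $\|u_t-f\|^2\le\|f_t-\eta_tv_t-f\|^2$. Expanding the square gives

$$\langle v_t,f_t-f\rangle-\frac{\eta_t}2\|v_t\|^2\le\frac{\|f_t-f\|^2-\|u_t-f\|^2}{2\eta_t}.\tag{2}$$

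For (i), let $q(h)=\|h-f\|^2-\|f\|^2$, so that the numerator in (2) is $q(f_t)-q(u_t)$. As $q$ is convex and $q(0)=0$, we have $q(f_{t+1})/\eta_{t+1}\le q(u_t)/\eta_t$. The sum of (2) therefore telescopes to at most $-q(u_T)/(2\eta_T)\le\|f\|^2/(2\eta_T)$.

For (ii), $u_t=f_{t+1}$. With $1/\eta_0=0$, the sum of (2) is at most $\sum_t\big(\frac1{2\eta_t}-\frac1{2\eta_{t-1}}\big)\|f_t-f\|^2$. These weights are nonnegative and add up to $1/(2\eta_T)$. Take expectations. □

## 3. Randomized strategies under a budget

Suppose first that $f_{t+1}=\Pi(f_t-\eta_tv_t)$ with $\mathbf E_tv_t=g_t$. Then (1) and Proposition 1(ii) give

$$\mathbf E R_T\le\frac D{2\eta_T}+\sum_{t=1}^T\frac{\eta_t}2\mathbf E\|v_t\|^2.\tag{3}$$

For a constant stepsize, Proposition 1(i) also applies, so $D$ may be replaced by $\|f\|^2$.

### 3.1. Random updating (OLRU)

OLRU is the update above with $v_t=g_t/p_t$ with probability $p_t\in(0,1]$, and $v_t=0$ otherwise. Thus $\mathbf E_tv_t=g_t$ and $\mathbf E_t\|v_t\|^2=\|g_t\|^2/p_t$. Substitution in (3) proves HK's Theorem 2.

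**Theorem 1.** *Let $0<\gamma<1$ and $\beta=(1+\gamma)/2$, and let $c>0$ be such that the $p_t$ below are at most $1$.*

(i) *For $\eta_t=\eta$ and $p_t=cT^{-\gamma}$,*

$$\mathbf ER_T\le\frac{\|f\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\frac{\mathbf E\|g_t\|^2}{p_t}.$$

*The choice $\eta=2U\sqrt{c/G}\,T^{-\beta}$ gives $\mathbf ER_T\le2U\sqrt{G/c}\,T^\beta$.*

(ii) *For $\eta_t=\eta t^{-\beta}$ and $p_t=ct^{-\gamma}$,*

$$\mathbf ER_T\le\frac{T^\beta D}{2\eta}+\frac\eta2\sum_{t=1}^T\frac{\mathbf E\|g_t\|^2}{t^\beta p_t}.$$

*The choice $\eta=2U\sqrt{c\beta/G}$ gives $\mathbf ER_T\le2U\sqrt{G/(c\beta)}\,T^\beta$.*

The tuned bounds follow because the two sums are at most $GT^{2\beta}/c$ and $GT^\beta/(c\beta)$, respectively. In both cases the expected number of SVs is at most $\sum_tp_t\le cT^{1-\gamma}/(1-\gamma)$.

### 3.2. Random discarding (OLRD)

Let $B_t\ge2$. Call round $t$ a *discarding round* if $g_t\ne0$ and $|S_t|=B_t$. In such a round, OLRD removes a uniformly random index $j\in S_t$, puts $h_t=\alpha_j^t\phi_j$, and forms

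$$\frac{B_t}{B_t-1}(f_t-h_t)-\eta_tg_t.\tag{4}$$

In other rounds it forms $f_t-\eta_tg_t$. The index $t$ joins the support set whenever $g_t\neq0$.

A *final step* then returns the function to $\mathcal F$. In HK's Algorithm 3, this step is $\Pi$. In their analysis, it is replaced by a shrinking of the coefficients that is meant to enforce their condition (22), namely

$$|\alpha_i^t|\le U/B_t\quad\text{for all }i\in S_t.\tag{5}$$

HK's Theorem 3 concludes that, for every $c>0$,

$$\begin{aligned}
\mathbf ER_T&\le\sqrt{4+c^{-2}}\;U\sqrt{GT}&&\text{if } B_t=1+c\sqrt T,\quad \eta_t=\sqrt{4+c^{-2}}\;U/\sqrt{GT},\\
\mathbf ER_T&\le2\sqrt{2+c^{-2}}\;U\sqrt{GT}&&\text{if } B_t=1+c\sqrt t,\quad \eta_t=\sqrt{2+c^{-2}}\;U/\sqrt{Gt}.
\end{aligned}\tag{6}$$

**The gap.** The valid part of their argument is short. The function (4) equals $f_t-\eta_tv_t$ with

$$v_t=g_t+\frac{B_th_t-f_t}{(B_t-1)\eta_t},$$

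and the fraction has conditional mean zero. Suppose that the final step is $\Pi$ *and* that (5) holds in every discarding round. Then $\mathbf E_t\|B_th_t-f_t\|^2\le\mathbf E_t\|B_th_t\|^2\le U^2$, so (3) gives

$$\mathbf ER_T\le\frac D{2\eta_T}+\sum_{t=1}^T\frac{U^2}{2\eta_t(B_t-1)^2}+\sum_{t=1}^T\frac{\eta_t}2\mathbf E\|g_t\|^2,$$

again with $\|f\|^2$ in place of $D$ for a constant stepsize. All the bounds of HK's Theorem 3 follow by substitution.

However, neither final step supplies both hypotheses. The projection $\Pi$ does not enforce (5). Shrinking the coefficients can move the iterate away from $f$, which invalidates (2). We now show that this gap cannot be closed.

**A hard sequence.** Fix $0<\varepsilon<\min\{1,1/U\}$. Use the kernel $\exp(-\|\mathbf x-\mathbf x'\|^2/2)$ and the inputs $\mathbf x_t=\sqrt{2\ln(1/\varepsilon)}\,\mathbf e_t\in\mathbb R^T$, where $\mathbf e_t$ is the $t$th unit vector. Then $\|\phi_t\|=1$ and $\langle\phi_s,\phi_t\rangle=\varepsilon^2$ for $s\ne t$. Give every input the label $1$ and use the hinge loss $\ell_t(h)=\max\{0,1-h(\mathbf x_t)\}$, so that $G=1$.

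The competitor $f=U\sum_s\phi_s/\|\sum_s\phi_s\|$ satisfies

$$f(\mathbf x_t)=U\sqrt{\frac{1+(T-1)\varepsilon^2}T}\ge\varepsilon U.$$

Consider any learner with $f_t\in\mathcal F$ and $|S_t|\le B$, and put $A_t=\sum_{i\in S_t}\alpha_i^t$. Then $f_t(\mathbf x_t)=\varepsilon^2A_t$. By the Cauchy–Schwarz inequality,

$$U^2\ge\|f_t\|^2=\varepsilon^2A_t^2+(1-\varepsilon^2)\sum_{i\in S_t}(\alpha_i^t)^2\ge\max\{\varepsilon^2,1/B\}\,A_t^2.\tag{7}$$

Consequently, in every round,

$$\ell_t(f_t)-\ell_t(f)\ge\varepsilon(U-\varepsilon A_t)\ge0.\tag{8}$$

If $B>U^2/4$, we may take $\varepsilon=1/(2\sqrt B)$. Then (7) gives $\varepsilon A_t\le U/2$, and (8) gives $R_T\ge UT/(4\sqrt B)$. For $B=O(\sqrt T)$ this is $\Omega(T^{3/4})$, which already contradicts (6).

**OLRD on the hard sequence.** OLRD does worse than this. Call a final step *admissible* if it multiplies each coefficient by some number in $[0,1]$ and returns an element of $\mathcal F$. Both $\Pi$ and clipping to $[-U/B_t,U/B_t]$ are admissible.¹

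Assume an admissible final step, and assume $B_t\le C\sqrt T$ and $\eta_t\le C/\sqrt t$ for all $t\le T$, with $C$ constant. Both settings in (6) are of this form. Put

$$B=\lceil C\sqrt T\rceil,\qquad L=\lceil B\ln(4eB)\rceil,\qquad \varepsilon=\frac{U\sqrt T}{8CL}=\Theta\Big(\frac1{\log T}\Big).$$

Take $T$ large enough that $L\le T/4$ and $\varepsilon<\min\{1,1/U\}$.

By (7), $f_t(\mathbf x_t)\le\varepsilon U<1$. Hence $g_t=-\phi_t$ in every round, all coefficients are nonnegative, and the set of discarding rounds is deterministic. Every non-discarding round enlarges the support set, so there are at most $B$ of them. Fix $t>T/2$ and divide the SVs into two groups.

*Old SVs, with $s<t-L$.* At most $B$ of these are present at the start of round $t-L$. At least $L-B$ of the rounds $t-L,\dots,t-1$ are discarding rounds, and each removes any given surviving SV with probability at least $1/B$. So $S_t$ contains an old SV with probability at most

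$$Be^{-(L-B)/B}\le1/4.$$

*Recent SVs, with $t-L\le s<t$.* Regard a removed SV as having coefficient zero. The coefficient of $\phi_s$ starts at $\eta_s$. Step (4) preserves its conditional mean, and the final step cannot increase it. Since $s>T/4$, we get $\mathbf E\alpha_s^t\le\eta_s\le2C/\sqrt T$. The recent coefficients therefore have expected sum at most $2CL/\sqrt T=U/(4\varepsilon)$.

If an old SV survives, we use $\varepsilon A_t\le U$. Otherwise $A_t$ is the sum of the recent coefficients. Thus $\varepsilon\,\mathbf EA_t\le U/4+U/4$. By (8), each round $t>T/2$ contributes at least $\varepsilon U/2$ to the expected regret, and the other rounds contribute at least zero. Hence $\mathbf ER_T\ge\varepsilon UT/4$. We have proved the following.

**Theorem 2.** *Consider the hinge loss and the Gaussian kernel on $\mathbb R^T$.*

(i) *For every $T$ and every integer $B>U^2/4$, there are a sequence of examples and a competitor in $\mathcal F$ such that every learner with $f_t\in\mathcal F$ and $|S_t|\le B$ has $R_T\ge UT/(4\sqrt B)$ on every run.*

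(ii) *Fix $U$ and $C$. For all large $T$, there are a sequence of examples and a competitor in $\mathcal F$ on which OLRD has $\mathbf ER_T=\Omega(T/\log T)$, for any admissible final step, budgets $2\le B_t\le C\sqrt T$ and stepsizes $\eta_t\le C/\sqrt t$.*

*In particular, both parts of HK's Theorem 3 are false.*

> ¹ The formula printed below HK's (22) multiplies every coefficient by $\min\{1,U/B_t\}$, apparently a misprint for clipping. It too is admissible on our sequence if $U\le1/2$ and $\eta_t\le1$, since $A_{t+1}\le UA_t+U\eta_t/2$ then gives $\|f_t\|\le A_t\le U$ by induction. So $U=1/2$ and $c=1$ refute (6) under this reading as well.

### 3.3. Random discarding without scaling up

We now drop the factor $B_t/(B_t-1)$ from (4), and we also drop condition (5).

---

**Algorithm 1** Plain random discarding.

1. Set $f_1=0$ and $S_1=\emptyset$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Pay $\ell_t(f_t)$ and compute $g_t$. Set $h_t=0$ and $S_{t+1}=S_t$.
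4. &emsp;If $g_t\ne0$ and $|S_t|=B_t$, draw $j$ uniformly from $S_t$, set $h_t=\alpha_j^t\phi_j$, and delete $j$ from $S_{t+1}$.
5. &emsp;If $g_t\ne0$, add $t$ to $S_{t+1}$.
6. &emsp;Set $f_{t+1}=\frac{\eta_{t+1}}{\eta_t}\,\Pi(f_t-h_t-\eta_tg_t)$.
7. **end for**

---

This is the update of Proposition 1(i) with $v_t=g_t+h_t/\eta_t$. Two observations complete the analysis.

First, a removal pulls the iterate toward the origin on average, and this costs little. In a discarding round, $\mathbf E_th_t=f_t/B_t$. Since $\langle f_t,f-f_t\rangle=\|f\|^2/4-\|f_t-f/2\|^2$, we get

$$\langle g_t,f_t-f\rangle\le\mathbf E_t\langle v_t,f_t-f\rangle+\frac{\|f\|^2}{4\eta_tB_t}.\tag{9}$$

In all other rounds $v_t=g_t$, and (9) is trivial.

Second, a removed term is no larger than a gradient step. The term of index $j$ enters as $-\eta_jg_j$. By round $t$ it has been multiplied by $\eta_t/\eta_j$ and by projection factors in $(0,1]$. If it is removed in round $t$, then $\|h_t\|\le\eta_t\|g_j\|$, and so $\frac{\eta_t}2\|v_t\|^2\le\eta_t\|g_t\|^2+\eta_j\|g_j\|^2$. Each index is removed at most once, so

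$$\sum_{t=1}^T\frac{\eta_t}2\|v_t\|^2\le2\sum_{t=1}^T\eta_t\|g_t\|^2.\tag{10}$$

Summing (9) and applying (1), Proposition 1(i) and (10) proves the corrected theorem.

**Theorem 3.** *Algorithm 1 always has $f_t\in\mathcal F$ and $|S_t|\le B_t$. For every $f\in\mathcal F$,*

$$\mathbf ER_T\le\frac{\|f\|^2}{2\eta_T}+\sum_{t=1}^T\frac{\|f\|^2}{4\eta_tB_t}+2\sum_{t=1}^T\eta_t\mathbf E\|g_t\|^2.\tag{11}$$

(i) *For a fixed budget $B$, let $b=\sqrt{4+2T/B}$. The constant stepsize $\eta=bU/(4\sqrt{GT})$ gives*

$$\mathbf ER_T\le bU\sqrt{GT}.$$

(ii) *For a growing budget $B_t\ge ct^{1-\gamma}$ with $c>0$ and $0\le\gamma<1$, let $\beta=(1+\gamma)/2$ and $\tilde b=\sqrt{2+2/c}$. The stepsizes $\eta_t=\eta t^{\beta-1}$ with $\eta=\tilde bU/(4\sqrt G)$ give, for every $T$,*

$$\mathbf ER_T\le2\tilde bU\sqrt G\,T^\beta.$$

To check (i), note that the right side of (11) is at most $b^2U^2/(8\eta)+2\eta GT$. For (ii), use $1/\eta_T\le T^\beta/\eta$, $\;1/(\eta_tB_t)\le t^{\beta-1}/(c\eta)$ and $\sum_tt^{\beta-1}\le2T^\beta$. The right side of (11) is then at most $\big(\tilde b^2U^2/(4\eta)+4\eta G\big)T^\beta$.

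### 3.4. Discussion

**Optimality.** HK's constant for a fixed budget is $\sqrt{4+T/(B-1)^2}$, and Theorem 3(i) replaces it by $\sqrt{4+2T/B}$. For $G=1$ and $U^2/4<B\le T$, the resulting bound is at most $\sqrt6\,UT/\sqrt B$. This is within a factor $4\sqrt6<10$ of Theorem 2(i). The same lower bound shows that the exponent $\beta$ in Theorem 3(ii) is optimal for budgets of order $t^{1-\gamma}$.

**Simplicity.** HK's analysis passes through an excess-regret decomposition, unbiased reweighting, a covariance computation, a trace inequality and an approximate projection. Here, (9) and (10) replace all of these, and one argument covers both stepsize schemes.

**Restricting the problem.** Neither low dimension nor a competitor with small coefficients rescues (6). The proof of Theorem 2(ii) uses only $f_t(\mathbf x_t)=\varepsilon^2A_t$, $\;\varepsilon A_t\le U$ and $f(\mathbf x_t)\ge\varepsilon U$. These also hold for the linear kernel on $\mathbb R$ with $x_t=\varepsilon$ for all $t$ and $f(x)=Ux$, and $G=1$ remains a valid bound. This competitor is a sum of $B$ copies of $(U/B)\phi(1)$, so its coefficients obey the bound in (5).

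**HK's experiments.** Their experiments use the hinge loss and tune $U$, and a guarantee survives in that setting. Take $g_t\in\{0,-y_t\phi_t\}$ with $y_t=\pm1$, a fixed budget, clipping as the final step, and a constant stepsize $\eta\ge U/B$, as in (6) with $G=1$. Every stored coefficient then equals $\pm U/B$.

OLRD is therefore exactly Algorithm 1 with stepsize $U/B$, and the projection onto any ball of radius at least $U$ is inactive. Applying (11) on a sufficiently large ball gives, for every $f\in\mathcal H$,

$$\mathbf ER_T\le\frac{\|f\|^2(2B+T)}{4U}+\frac{2UT}B.$$

If $B\le T$ and $\|f\|\le r$, the choice $U=r\sqrt B$ yields $\mathbf ER_T\le3rT/\sqrt B$. Thus clipped OLRD does attain the rate $T/\sqrt B$ for the hinge loss, when its parameter $U$ is $\sqrt B$ times the competitor radius.

## 4. Related work

The closest algorithm to Algorithm 1 is BOGD (Zhao, Wang, Wu, Jin, & Hoi, 2012). (i) With uniform sampling and regularization parameter $\lambda=1/(\eta B)$, its weight decay cancels the factor $B/(B-1)$ in discarding rounds. (ii) The rate $O(\|f\|T/\sqrt B)$ is already stated there, in Eq. (14), for a fixed budget and a constant stepsize. Restarting gradient descent every $B$ rounds gives the same order. (iii) The rate in Theorem 3 is therefore not new. The theorem adds a short proof with explicit constants that also covers growing budgets and an unknown horizon.

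The ideas in the upper bounds also have earlier sources. Plain uniform removal is the rule of the randomized budget perceptron (Cesa-Bianchi & Gentile, 2006). Sutskever (2009) viewed SV removal as a noisy form of $L_2$ regularization in order to simplify mistake bounds, and (9) applies that idea to regret. Proposition 1(ii) is the argument of Zinkevich (2003). The factor $\eta_{t+1}/\eta_t$ in Proposition 1(i) is the primal stabilization of Fang, Harvey, Portella, and Friedlander (2020). The proof of Theorem 1 is the standard argument for unbiased gradient estimates (Flaxman, Kalai, & McMahan, 2005), with the sampling used in label-efficient prediction (Cesa-Bianchi, Lugosi, & Stoltz, 2005). It is shorter than HK's proof, but we claim no novelty for it.

Limits on learning with a budget go back to Dekel, Shalev-Shwartz, and Singer (2008). Li and Liao (2022, 2024) proved regret lower bounds of order $T/\sqrt B$. That order is already incompatible with (6), although we have not seen the conflict pointed out. Theorem 2(i) is a short version of their bound, with one fixed sequence that works for all learners and all runs. To our knowledge, the nearly linear lower bound for OLRD in Theorem 2(ii) is new.

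## 5. Conclusion

He and Kwok's theorem on random updating holds as stated. Their theorem on random discarding is false, and no learner in $\mathcal F$ with $O(\sqrt T)$ SVs can achieve its bound. Plain random discarding attains the optimal order $U\sqrt G\,T/\sqrt B$ for $U^2/4<B\le T$. Beyond the usual gradient descent inequality, the proof needs only that a removed term has conditional mean $f_t/B_t$ and that each SV is removed at most once.
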